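\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\f}{\mathbf{f}}

\title{Edge Exchangeable Graphs:\\ Series Tests, Components and Reconnection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a series test which decides, for any property of an edge exchangeable graph with a fixed edge measure, whether it holds eventually forever. The test is valid for symmetric events of any i.i.d.\ sample. We use it to determine the almost sure upper and lower limits of the number of components. For every measure with infinite connected support, there are eventually forever at most $r$ components if and only if an explicit series over matchings converges. The case $r=1$ is Eriksson's connectedness criterion. For every measure, the graph is connected infinitely often if and only if a series of fixed-time probabilities diverges. Under a logarithmic bound on the probability that a vertex arrives together with another, this becomes an explicit integral test. We also characterize when the graph is complete infinitely often.
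\end{abstract}

\section{Introduction}

\subsection{Model}

Fix a probability measure $\mu$ on the set $\N_2$ of two-element subsets of $\N$, and let $e_1,e_2,\ldots$ be independent with law $\mu$. The multigraph $G_n$ has edges $e_1,\ldots,e_n$, and its vertices are their endpoints. We write $G(t)$ for the version in which the edges arrive at the times of a unit rate Poisson process. The numbers of components are $K_n$ and $K(t)$. A property holds \emph{eventually forever} if almost surely $G_n$ has it for all large $n$. A random $\mu$ is handled by conditioning on it.

\subsection{Contributions}

Let $M_e$ be the mass of the edges that meet $e$. Eriksson \cite{E} proved that, for $\mu$ with connected support, $G_n$ is eventually forever connected exactly when $\sum_e\mu_e/M_e<\infty$. By a separate argument he characterized eventual forever essential completeness. We give a criterion for all properties, and we determine what happens to the number of components when his series diverges.

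\emph{Every property.} A property holds eventually forever if and only if the probabilities that it fails somewhere in $(2^k,2^{k+1}]$ are summable (Theorem \ref{test}). Nothing is assumed about the property or about $\mu$.

\emph{The upper limit of $K_n$.} Let the support be infinite and connected. Then $K_n\le r$ eventually forever if and only if
\[
\sum_{\f}\ \prod_{f\in\f}\frac{\mu_f}{M_f+\kappa(\f)}<\infty
\]
(Theorem \ref{upper}). The sum runs over matchings of $r$ edges avoiding a vertex of maximal mass, and $\kappa(\f)$ is a deterministic cut value. The same theorem characterizes when $P(K_n\le r)\to1$. Other supports are trivial or reduce to this case.

\emph{The lower limit of $K_n$.} For every $\mu$, a series of fixed-time probabilities decides whether $K_n\le k$ infinitely often (Theorem \ref{lower}). Suppose also that the support is infinite and connected, and that the $i$th heaviest vertex arrives together with another vertex with probability $O(\log^{-3}i)$. Then $K_n\le k$ infinitely often if and only if
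\[
\int_1^\infty(1+b(t))^ke^{-b(t)}\,\frac{dt}t=\infty,\qquad b(t):=t\sum_e\mu_ee^{-tM_e}
\]
(Theorem \ref{integral}). Some such hypothesis is needed for this explicit form.

\emph{Completeness.} For every $\mu$ with infinite support, an explicit series decides whether $G_n$ is complete infinitely often (Theorem \ref{complete}).

\subsection{Structure}

After the motivation and related work below, Section \ref{prelim} fixes notation. Section \ref{tests} proves the general test. Sections \ref{components} and \ref{reconnection} treat the upper and lower limits of $K_n$, and Section \ref{completeness} treats completeness.

\subsection{Motivation}

An edge exchangeable graph models a record of interactions that keeps growing, so one wants to know which of its features persist. The Hewitt--Savage law \cite{HS} says that a given property eventually persists with probability zero or one, but it does not say which. The second Borel--Cantelli lemma does not apply directly, since an early edge stays in the graph at all later times.

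For connectedness, the failure of Eriksson's condition leaves very different possibilities open. There may be an occasional second component, there may be unboundedly many components which all merge again and again, or the graph may never be connected again. For $\mu_{ij}\propto q_iq_j$, all three occur with $q_i=i^{-2+o(1)}$ (Examples \ref{exupper} and \ref{exlower}). The power law exponent alone therefore does not tell a modeler which behavior has been chosen.

\subsection{Related Work}

\subsubsection{Previous Work on Edge Exchangeable Models}

The models are due to Crane and Dempsey \cite{CD} and to Cai, Campbell and Broderick \cite{CCB}. Janson \cite{J} began their study for general $\mu$, and \cite{E} is the closest work to ours. The line graph of $G_n$ is a sample from a graphon. Hladk\'y and Viswanathan \cite{HV} characterized the graphons whose samples are connected with high probability. This already gives a criterion for $P(K_n=1)\to1$, the case $r=1$ of Theorem \ref{upper}(b). Hitting times for connectedness, when the edges of a single graphon sample are revealed in random order, are studied in \cite{GKP}.

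\subsubsection{Comparisons to Other Series Tests}

Criteria over geometric blocks are classical for particular problems, such as Kesten's description of the limit points of a normalized random walk \cite{Ke}. The covariance bound behind Theorem \ref{test} is an elementary relative of the maximal correlation inequality of Dembo, Kagan and Shepp \cite{DKS}, and the passage from covariances to a Borel--Cantelli statement is standard. We have not seen the resulting test stated for arbitrary symmetric events. The integral in Theorem \ref{integral} resembles the Robbins--Siegmund criterion for partial maxima \cite{Kl}. The question it answers, whether the lifetimes of the small components cover a half-line, is of the type studied by Shepp \cite{S} for Poisson intervals.

\section{Preliminaries and Notation}\label{prelim}

Write $[n]=\{1,\ldots,n\}$, $\mu_{ij}=\mu_{\{i,j\}}=\mu(\{\{i,j\}\})$ and $M_i=\sum_j\mu_{ij}$. Thus $M_e=M_i+M_j-\mu_{ij}$ for $e=\{i,j\}$. Sums over edges run over edges of positive mass, and the graph formed by these is the \textbf{support}. For disjoint vertex sets, $\mu(S,S')$ is the mass of the edges between them. The mass of the edges inside $U$ is $\mu[U]$.

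A \textbf{lone edge} is a component consisting of one edge of multiplicity one. The edge $e$ is lone in $G(t)$ with probability $t\mu_ee^{-tM_e}$. Hence $b(t)$ is the expected number of lone edges, and $b(t)\le\E K(t)$.

\begin{definition}
We call $\mu$ \textbf{standard} if its support is connected with vertex set $\N$ and $M_1\ge M_2\ge\cdots$.
\end{definition}

For standard $\mu$ we have $M_i\le M_e\le2M_i$ when $i=\min e$.

\begin{remark}
For the study of $K_n$ this is no restriction. If the support is finite, or has infinitely many components, then $K_n$ tends to the number of components of the support. Otherwise, choose a vertex in each of its $m$ components, identify these vertices, and relabel. The new measure is standard, and once the chosen vertices have arrived the identification lowers $K_n$ by exactly $m-1$.
\end{remark}

The processes $G_n$ and $G(t)$ pass through the same graphs in the same order. Their marginals are related as follows.

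\begin{lemma}\label{poisson}
For any set $\mathcal Q$ of multigraphs, $\sum_nP(G_n\in\mathcal Q)/n$ converges if and only if $\int_1^\infty P(G(t)\in\mathcal Q)\,dt/t$ does.
\end{lemma}
\begin{proof}
Condition on the number of edges and use $\int_0^\infty e^{-t}\frac{t^n}{n!}\frac{dt}t=\frac1n$ for $n\ge1$. The range $t<1$ for $n\ge1$, and the range $t\ge1$ for $n=0$, each contribute at most $1$.
\end{proof}

We regard the arrivals as a Poisson process on $\N_2\times[0,\infty)$ and use the Mecke formula \cite[Theorem 4.4]{LP}. For distinct edges $f_1,\ldots,f_r$, it says that the expected sum of a non-negative functional over all choices of arrival times $s_a$ of $f_a$ equals $\prod_a\mu_{f_a}$ times the integral over $(s_1,\ldots,s_r)$ of its expectation with the points $(f_a,s_a)$ added to the process.

\section{Series Tests}\label{tests}

In this section $X_1,X_2,\ldots$ are i.i.d.\ in an arbitrary measurable space.

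\begin{definition}
Events $A_1,A_2,\ldots$ are \textbf{admissible} if each $A_n$ is determined by $X_1,\ldots,X_n$ and is unchanged by permutations of $X_1,\ldots,X_{n-1}$.
\end{definition}

With $X_n=e_n$, this includes every condition on the pair $(G_{n-1},G_n)$.

\begin{theorem}\label{test}
Let $(A_n)$ be admissible and let $B_k$ be the union of the $A_n$ with $2^k<n\le2^{k+1}$. If $\sum_kP(B_k)=\infty$, then almost surely infinitely many $A_n$ occur. Otherwise almost surely finitely many occur.
\end{theorem}
\begin{proof}
The second claim is the first Borel--Cantelli lemma. For the first, let $j<k$ and split $X_1,\ldots,X_{2^k}$ into $l=2^{k-j-1}$ blocks of length $2^{j+1}$. The indicator of $B_j$ is a function of the first block. Applying this function to each block gives independent copies $Y_1,\ldots,Y_l$. Permuting the blocks does not change $B_k$, so
\[
\operatorname{Cov}(1_{B_j},1_{B_k})=\operatorname{Cov}\Big(\frac1l\sum_iY_i,1_{B_k}\Big)\le\sqrt{\frac{P(B_j)P(B_k)}{l}}\le\frac{P(B_j)+P(B_k)}{2\sqrt l}.
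\]
Hence $Z_m=\sum_{k\le m}1_{B_k}$ has variance at most $(1+2\sum_{h\ge0}2^{-h/2})\E Z_m\le8\E Z_m$. If $\E Z_m\to\infty$, Chebyshev's inequality gives $P(Z_\infty\le\E Z_m/2)\to0$.
\end{proof}

For example, the theorem applies to the events $\{X_1+\cdots+X_n\in D_n\}$ for arbitrary Borel sets $D_n\subset\mathbb R^d$, and it characterizes strong consistency for every symmetric estimator. We use it through the next corollary, which removes the unions. Let $A_n^{(l)}$ be the event obtained from $A_n$ by exchanging $X_l$ and $X_n$.

\begin{corollary}\label{marginal}
Let $(A_n)$ be admissible.
\begin{enumerate}
\item[(a)] If $\sum_nP(A_n)/n=\infty$, then almost surely infinitely many $A_n$ occur.
\item[(b)] Suppose that for some $D$ and all $n$, at most $D$ of $A_n^{(1)},\ldots,A_n^{(n)}$ can occur together. Then infinitely many $A_n$ occur almost surely if and only if $\sum_nP(A_n)=\infty$.
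\end{enumerate}
\end{corollary}
\begin{proof}
For (a), the sum of $P(A_n)/n$ over $2^k<n\le2^{k+1}$ is at most $P(B_k)$. For (b), let $m<n$. Exchanging $X_l$ and $X_m$ for $l\le m$ does not change $A_n$, so
\[
P(A_m\cap A_n)=\frac1m\sum_{l\le m}P(A_m^{(l)}\cap A_n)\le\frac DmP(A_n).
\]
The number $Z$ of $A_n$ that occur with $2^k<n\le2^{k+1}$ therefore satisfies $\E Z^2\le(1+2D)\E Z$. By Cauchy--Schwarz, $\E Z/(1+2D)\le P(B_k)\le\E Z$.
\end{proof}

\section{Components}\label{components}

Throughout this section $\mu$ is standard. To decide whether several small components can coexist, we need to know how long they live. Ordinary minimum cuts do not measure this. If two vertices are linked only through $N$ common neighbors, by edges of mass $x/N$, then the minimum cut is $x$, but connecting them takes time of order $\sqrt N/x$. We therefore allow a cut to have a buffer.

\begin{definition}
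For disjoint, finite, nonempty $A,B\subset\N$, let
\[
\kappa(A,B):=\inf\Big\{\mu(S,S')+\mu[U]+\Big(\sum_{v\in U}\mu(v,S)\,\mu(v,S')\Big)^{1/2}\Big\},
\]
where the infimum is over partitions $\N=S\cup U\cup S'$ with $A\subset S$ and $B\subset S'$. The buffer $U$ may be empty.
\end{definition}

Let $T(A,B)$ be the first time at which $G(t)$ contains a path from $A$ to $B$, and put $L(t):=1+\sup_{u\le t}\E K(u)$. Since $\E K(u)\le\sum_i(1-e^{-uM_i})$, we have $L(t)=o(t)$.

\begin{lemma}\label{connect}
Write $T=T(A,B)$ and $\kappa=\kappa(A,B)$. There is an absolute constant $c>0$ such that for all $t>0$,
\[
P(T\le t)\le t\kappa+t^2\kappa^2,\qquad P(T>t)\le2e^{-ct\kappa/L(t)}.
\]
\end{lemma}
\begin{proof}
Given a partition, a path from $A$ to $B$ contains an edge between $S$ and $S'$, an edge inside $U$, or a vertex of $U$ adjacent to both $S$ and $S'$. A union bound gives the first inequality.

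For the second, we claim that with an absolute constant $C_0$,
\begin{equation}\label{claim}
P(T>2s)\ge\tfrac12\quad\Longrightarrow\quad s\kappa\le C_0(1+\E K(s)).
\end{equation}
Granting this, take $s=2C_0L(t)/\kappa$. (Here $\kappa>0$, by the first inequality and because $T<\infty$ almost surely.) If $2s\le t$, then $P(T>2s)<1/2$. Arrivals in disjoint time intervals are independent, so $P(T>t)\le2^{-\lfloor t/2s\rfloor}$. This bound is trivial if $2s>t$, and it implies the second inequality.

To prove \eqref{claim}, let $Y$ be $s$ times the mass of the edges with neither endpoint in $G(s)$. Then $\E Y=b(s)\le\E K(s)$, so $K(s)+Y\le16\E K(s)$ with probability at least $7/8$. Also $P(T>2s\mid G(s))\ge1/4$ with probability at least $1/3$. Fix a value $H$ of $G(s)$ with both properties and condition on it. Let $K$ be its number of components, and let $U$ consist of the vertices outside $H$, $A$ and $B$.

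On $\{T>2s\}$, let $S$ be the union of $A$ and the components of $H$ that are joined to $A$ in $G(2s)$, and let $S'=\N\setminus(S\cup U)\supset B$. No edge arriving in $(s,2s]$ joins $S$ to $S'$, and no vertex of $U$ receives edges to both. There are at most $2^K$ possibilities for $S$. So for one fixed choice of $S$, the event just described has probability at least $2^{-K-2}$. For this choice and $v\in U$, put
\[
x_v=s\mu(v,S),\qquad y_v=s\mu(v,S'),\qquad z_v=s\mu(v,U\setminus\{v\}),
\]
and $h_v=-\log\big(1-(1-e^{-x_v})(1-e^{-y_v})\big)$. Independence of the edges and the definition of $Y$ give
\begin{equation}\label{budget}
s\mu(S,S')+\sum_{v\in U}h_v\le K+2,\qquad\sum_{v\in U}z_v=2s\mu[U]\le2Y.
\end{equation}
Moreover $h_v\ge\frac14\min(x_vy_v,x_v,y_v)$. When $\min(x_v,y_v)\le1$ this follows from $1-e^{-x}\ge\frac12\min(x,1)$. Otherwise it follows from $h_v\ge\min(x_v,y_v)-\log2$.

Now move each $v\in U$ with $x_v+y_v+z_v>1$ into $S$ if $x_v\ge y_v$, and into $S'$ otherwise. Call the new partition $(S_1,U_1,S_1')$. A moved vertex has $\max(x_v,y_v)\ge1/4$ or $z_v>1/2$, and so $\min(x_v,y_v)\le16h_v+z_v$. Hence
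\[
s\mu(S_1,S_1')+s\mu[U_1]\le s\mu(S,S')+\sum_{v\in U}(16h_v+z_v)+s\mu[U].
\]
For $v\in U_1$ we have $x_v+y_v+z_v\le1$, so
\[
s^2\mu(v,S_1)\mu(v,S_1')\le x_vy_v+z_v\le4h_v+z_v.
\]
With \eqref{budget}, these show that $s\kappa$ is at most an absolute constant times $1+K+Y$. This proves \eqref{claim}.
\end{proof}

Fix $r\ge1$. Let $\mathcal M_r$ be the family of sets $\f=\{f_1,\ldots,f_r\}$ of $r$ pairwise disjoint edges not containing vertex $1$. For such a matching put
\[
i_a:=\min f_a,\qquad B_a:=[i_a-1]\cup\bigcup_{a'\ne a}f_{a'},\qquad\kappa(\f):=\sum_{a=1}^r\kappa(f_a,B_a)>0.
\]
Thus each edge is to be cut off from the other edges and from all vertices that precede it. Define
\[
w_t(\f):=\prod_{f\in\f}\frac{\mu_f}{M_f+1/t},\qquad\psi_r(t):=\sum_{\f\in\mathcal M_r:\ \kappa(\f)\le1/t}w_t(\f),
\]
\[
\Sigma_r:=\sum_{\f\in\mathcal M_r}\ \prod_{f\in\f}\frac{\mu_f}{M_f+\kappa(\f)}.
\]
Note that $\psi_r(t)\le t^r$, and that for $x\ge1$,
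\begin{equation}\label{scale}
w_t(\f)\le x^rw_{t/x}(\f),\qquad\psi_r(t)\le x^r\psi_r(t/x).
\end{equation}
In the rest of this section, $c$ and $C$ are positive constants depending only on $r$.

Let $K'(t)$ count the components of $G(t)$ that do not contain vertex $1$. Once that vertex has arrived, $K'(t)=K(t)-1$. We represent each component by the first edge to arrive at its smallest vertex. Let $W_t(\f)$ be the event that for every $a$, the edge $f_a$ is the first to arrive at $i_a$, it has arrived by time $t$, and $T(f_a,B_a)>t$. This says exactly that $\f$ represents $r$ distinct components, so
\begin{equation}\label{count}
\binom{K'(t)}r=\sum_{\f\in\mathcal M_r}1_{W_t(\f)}.
\end{equation}
For $s=(s_1,\ldots,s_r)$, let $F_\f(s,t)$ be the event that for every $a$, no edge arrives at $i_a$ before time $s_a$ and $T(f_a,B_a)>t$. Adding the points $(f_a,s_a)$ does not affect this event, since the edges of $\f$ are disjoint and each lies inside $f_a$ or inside $B_a$. The Mecke formula therefore gives
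\begin{equation}\label{mecke}
P(W_t(\f))=\prod_a\mu_{f_a}\int_{[0,t]^r}P(F_\f(s,t))\,ds.
\end{equation}
The integrand is at most $e^{-M_{f_a}s_a/2}$ for each $a$. It is also at most $2e^{-ct\kappa(\f)/L(t)}$, by Lemma \ref{connect} applied to the largest $\kappa(f_a,B_a)$. The geometric mean of these $r+1$ bounds gives
\begin{equation}\label{integrand}
P(F_\f(s,t))\le2\exp\Big(-c\sum_aM_{f_a}s_a-\frac{ct\kappa(\f)}{L(t)}\Big).
\end{equation}
This estimate involves $L$, which is itself a count of components. The next lemma closes the circle.

\begin{lemma}\label{bootstrap}
If $\psi_r(t)\to0$ as $t\to\infty$, then $L$ is bounded and $P(K'(t)\ge r)\to0$.
\end{lemma}
\begin{proof}
Write $L=L(t)$. Combine \eqref{count}, \eqref{mecke} and \eqref{integrand}, group the matchings according to $j=\lceil t\kappa(\f)/L\rceil$, and use \eqref{scale}:
\[
\E\binom{K'(t)}r\le C\sum_{\f}w_t(\f)e^{-ct\kappa(\f)/L}\le CL^r\sum_{j\ge1}j^re^{-cj}\psi_r\Big(\frac t{jL}\Big).
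\]
The function $\psi_r$ is bounded and $t/L\to\infty$. By dominated convergence,
\begin{equation}\label{small}
\E\binom{K'(t)}r=o(L(t)^r).
\end{equation}
Since $\binom kr\ge(k-r)_+^r/r!$, Jensen's inequality gives $\E K(t)\le r+1+L(t)/2$ for all $t$ beyond some $t_0$. Hence $L(t)\le L(t_0)+r+2+L(t)/2$, so $L$ is bounded. The second claim now follows from \eqref{small}.
\end{proof}

\begin{lemma}\label{lowerbound}
For all $t>0$, $P(K'(t/8)\ge r)\ge c\min(1,\psi_r(t))$.
\end{lemma}
\begin{proof}
Put $u=t/8$. We may assume that $P(K'(u)\ge r)\le1/4$. By \eqref{count}, the indicator of $\{K'(u)\ge r\}$ is at least $\binom{2r}r^{-1}\sum_\f1_{W_u(\f)}1_{\{K'(u)\le2r\}}$. Adding $r$ edges raises $K'$ by at most $r$, so the Mecke formula gives
\[
P(K'(u)\ge r)\ge\binom{2r}r^{-1}\sum_\f\prod_a\mu_{f_a}\int_{[0,u]^r}P\big(F_\f(s,u),\,K'(u)<r\big)\,ds.
\]
Restrict to $\kappa(\f)\le1/t$ and $s_a\le(8r(M_{f_a}+1/t))^{-1}$. By a union bound and Lemma \ref{connect}, $F_\f(s,u)$ then fails with probability at most $\frac18+\frac18+\frac1{64}$. So the integrand is at least $1/4$ there, and the sum is at least $\frac14(8r)^{-r}\psi_r(t)$.
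\end{proof}

\begin{theorem}\label{upper}
Let $\mu$ be standard and $r\ge1$.
\begin{enumerate}
\item[(a)] If $\Sigma_r<\infty$, then $K_n\le r$ eventually forever. Otherwise, almost surely $K_n>r$ infinitely often.
\item[(b)] $P(K_n\le r)\to1$ if and only if $\psi_r(t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose that $\Sigma_r<\infty$. Each term of $\psi_r(t)$ is bounded by the corresponding term of $\Sigma_r$ and is absent for large $t$. Thus $\psi_r(t)\to0$, and $L_*=\sup_tL(t)$ is finite by Lemma \ref{bootstrap}. If $W_t(\f)$ occurs for some $t$, it occurs at the moment when the last edge of $\f$ first arrives. So the Mecke formula and \eqref{integrand} give
\[
P\Big(\bigcup_tW_t(\f)\Big)=\prod_a\mu_{f_a}\int_{[0,\infty)^r}P\big(F_\f(s,\max_as_a)\big)\,ds\le CL_*^r\prod_{f\in\f}\frac{\mu_f}{M_f+\kappa(\f)}.
\]
These probabilities are summable, so only finitely many matchings ever contribute to \eqref{count}. Each stops contributing by the finite time $T(f_1,B_1)$. Hence $K'(t)<r$ for all large $t$.

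Suppose that $\Sigma_r=\infty$. Integrating each $w_t(\f)$ over $1/(2\kappa(\f))\le t\le1/\kappa(\f)$ shows that $\int_0^\infty\psi_r(t)\,dt/t=\infty$. It follows that $\int_1^\infty\min(1,\psi_r(t))\,dt/t=\infty$. This is clear from $\psi_r(t)\le t^r$ if $\psi_r(t)\le1$ for all large $t$. Otherwise \eqref{scale} gives $\psi_r\ge2^{-r}$ on $[t/2,t]$ for arbitrarily large $t$. By Lemma \ref{lowerbound}, Lemma \ref{poisson} and Corollary \ref{marginal}(a), almost surely $K'(t)\ge r$ at arbitrarily large times.

(b) For $K(t)$ in place of $K_n$, this follows from Lemmas \ref{bootstrap} and \ref{lowerbound}. By averaging, $P(K_n>r)\to0$ implies $P(K(t)>r)\to0$. Conversely, for $m\le n$, the graph $G_m$ has the law of a uniformly random $m$-edge subgraph of $G_n$. If $K_n>r$, mark one edge in each of $r+1$ components. For $m\ge n/4$ and large $n$, all marked edges are kept with probability at least $5^{-r-1}$. Therefore $P(K(n/2)>r)\ge cP(K_n>r)$ for large $n$.
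\end{proof}

\begin{remark}
Taking $S=f$ and $U=\emptyset$ shows that $\kappa(\{f\})\le M_f$. The edges at vertex $1$ contribute at most $1$ to $\sum_e\mu_e/M_e$. So $\Sigma_1$ is finite exactly when that sum is, and we recover the criterion of \cite{E}.
\end{remark}

\begin{example}\label{exupper}
Let $\mu_{ij}\propto q_iq_j$, with $q_1\ge q_2\ge\cdots>0$ summable. Then $K_n\le r$ eventually forever if and only if
\[
\sum_iq_i^{1-r}\sum_{i<j_1<\cdots<j_{2r-1}}q_{j_1}\cdots q_{j_{2r-1}}<\infty.
\]
If $q_i\asymp i^{-2}\log^{-a}(i+1)$, then almost surely $\limsup K_n$ equals $1+\lfloor1/a\rfloor$ for $a>0$, and is infinite for $a=0$.
\end{example}
\begin{proof}
Let $i$ be the smallest vertex of $\f$. Then $\mu_{1i}\le\kappa(\f)\le2rM_i$, so every denominator in the term of $\f$ is of order $q_i$. This gives the series. For the stated weights, its $i$th term is of order $i^{-1}\log^{-ra}(i+1)$.
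\end{proof}

\section{Reconnection}\label{reconnection}

We turn to the lower limit of $K_n$. Visits to low values can be very short, so we must count their endings as well as their duration. Let $\mathcal Q_k$ be the set of multigraphs which either have at most $k$ components, or have $k+1$ components of which at least one is a lone edge.

\begin{theorem}\label{lower}
Let $\mu$ be arbitrary and $k\ge1$. If $\sum_nP(G_n\in\mathcal Q_k)/n=\infty$, then almost surely $K_n\le k$ infinitely often. Otherwise $K_n>k$ eventually forever.
\end{theorem}
\begin{proof}
Let $A_n=\{K_{n-1}\le k<K_n\}$. This occurs exactly when $K_n=k+1$ and $e_n$ is lone in $G_n$. So Corollary \ref{marginal}(b) applies with $D=k+1$. By exchangeability, $nP(A_n)$ lies between $p_n$ and $(k+1)p_n$, where $p_n=P(G_n\in\mathcal Q_k,\,K_n=k+1)$.

If the series diverges, then $\sum_nP(K_n\le k)/n$ or $\sum_nP(A_n)$ diverges, and Corollary \ref{marginal} gives the first claim. If it converges, only finitely many $A_n$ occur. Then either $K_n\le k$ for all large $n$ or $K_n>k$ for all large $n$. The first alternative has probability zero, because $\liminf P(K_n\le k)=0$.
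\end{proof}

To evaluate the series we need a lower tail bound for the number of lone edges.

\begin{lemma}\label{pgf}
Fix $t>0$ and $N\ge0$. Let $I$ count the lone edges of $G(t)$ that are disjoint from $[N]$. For an edge $e$ disjoint from $[N]$, put $d_e=t\mu(e,\N\setminus([N]\cup e))$. Then for $0<z\le1$,
\[
\log\E z^I\le-\int_z^1\sum_{e\cap[N]=\emptyset}t\mu_e\,e^{-tM_e}\,e^{-d_e(1/y-1)}\,dy.
\]
\end{lemma}
\begin{proof}
Let $I_e$ be the same count after both endpoints of $e$ are deleted, and let $g(y)=\E y^I$. Conditioning on $e$ being lone gives $g'(y)=\sum_et\mu_ee^{-tM_e}\E y^{I_e}$. Let $D_e$ be the number of edges from $e$ to other vertices outside $[N]$. It is Poisson with mean $d_e$ and independent of $I_e$. Each such edge spoils at most one lone edge, so $I\ge I_e-D_e$. Thus $g(y)\le e^{d_e(1/y-1)}\E y^{I_e}$. Insert this and integrate $g'/g$ from $z$ to $1$.
\end{proof}

\begin{corollary}
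For arbitrary $\mu$, if $\liminf_{t\to\infty}b(t)/\log\log t>2$, then $K_n\to\infty$ almost surely.
\end{corollary}
\begin{proof}
Take $N=0$. Since $d_e\le tM_e$, the integrand in Lemma \ref{pgf} is at least $y\,b(t/y)$. For a small fixed $z$ and some $\delta>0$, we get $P(K(t)\le k+1)\le z^{-k-1}(\log t)^{-1-\delta}$ for large $t$. Apply Lemma \ref{poisson} and Theorem \ref{lower}.
\end{proof}

Let $\pi_i:=\sum_{e\ni i}\mu_e/M_e$, which is the probability that vertex $i$ arrives together with another new vertex. Eriksson's condition is $\sum_i\pi_i<\infty$. Logarithmic decay is enough for an exact test.

\begin{theorem}\label{integral}
Let $\mu$ be standard with $\pi_i=O(\log^{-3}i)$, and let $k\ge1$. If
\[
\int_1^\infty(1+b(t))^ke^{-b(t)}\,\frac{dt}t=\infty,
\]
then almost surely $K_n\le k$ infinitely often. Otherwise $K_n>k$ eventually forever.
\end{theorem}
\begin{proof}
Constants may depend on $\mu$ and $k$, and $t$ is large throughout. Put $\phi(x)=(1+x)^ke^{-x}$ and $p(t)=P(G(t)\in\mathcal Q_k)$. Call a function \emph{negligible} if it is integrable at infinity against $dt/t$. By Theorem \ref{lower} and Lemma \ref{poisson}, we must show that $p$ is negligible if and only if $\phi(b)$ is.

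\emph{The core.} Let $t_N=4\log(N+1)/M_N$, define $N=N(t)$ by $t_N\le t<t_{N+1}$, and call $[N]$ the core. For $i$ beyond some $i_0$ we have $\sum_{j>i}\mu_{ij}\le2M_i\pi_i\le M_i/2$. Such a vertex lacks an edge to $[i-1]$ with probability at most $e^{-tM_i/2}$. Also, $[i_0]$ lies in a finite connected subgraph of the support. So the whole core is present and lies in one component, except with probability at most
\[
\epsilon(t):=Ce^{-ct}+\sum_{i\le N}e^{-tM_i/2}.
\]
This is negligible, since $\int_{t_i}^\infty e^{-tM_i/2}\,dt/t\le(i+1)^{-2}$.

Let $\hat b(t)$ be the part of $b(t)$ coming from edges disjoint from the core. Then $0\le b-\hat b\le\sum_{i\le N}tM_ie^{-tM_i}\le\epsilon$. As $\phi$ is Lipschitz, we may replace $\phi(b)$ by $\phi(\hat b)$. Edges disjoint from the core have $tM_e\le8\log(N+2)$. So for every $v>N$,
\begin{equation}\label{eta}
t\sum_{w>N}\mu_{vw}\le8\log(N+2)\,\pi_v\le\eta:=C\log^{-2}(N+2).
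\end{equation}

\emph{A lower bound.} Let $U$ be the set of vertices $v>N$ with no edge to the core. By \eqref{eta}, an edge $e$ disjoint from the core is a subset of $U$ with probability at most $e^{2\eta-tM_e}$. Thus $\E\,t\mu[U]\le e^{2\eta}\hat b$. If no edge of $G(t)$ lies inside $U$, then every component meets the core. By Jensen's inequality this has probability
\[
\E e^{-t\mu[U]}\ge\exp(-e^{2\eta}\hat b).
\]
The same bound holds after any vertices outside the core are deleted.

Any $k$ disjoint edges outside the core are all lone with probability at least $\prod_et\mu_ee^{-tM_e}$, independently of the graph on the other vertices. By \eqref{eta}, these products sum to at least $(\hat b-2k\eta)_+^k/k!$. If the core lies in one component, and the remaining components are either none or exactly $k$ lone edges, then $G(t)\in\mathcal Q_k$. Therefore
\begin{equation}\label{plow}
p(t)+\epsilon(t)\ge\Big(1+\frac{(\hat b-2k\eta)_+^k}{k!}\Big)\exp(-e^{2\eta}\hat b).
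\end{equation}

\emph{An upper bound.} If vertex $1$ is present and $G(t)\in\mathcal Q_k$, then the count $I$ of Lemma \ref{pgf} is at most $k$. By \eqref{eta}, $d_e\le2\eta$, so the integrand in that lemma is at least $\hat b(1-2\eta/y)$. Hence for $0<z\le1$,
\begin{equation}\label{pup}
p(t)\le\epsilon(t)+z^{-k}\exp\big(-(1-z)\hat b+2\eta\hat b\log(1/z)\big).
\end{equation}

\emph{Comparison.} Consider first the times at which $\hat b\le12\log(N+2)$. There $\eta\hat b\log(2+\hat b)$ is bounded. So \eqref{plow}, and \eqref{pup} with $z=1/(2+\hat b)$, give
\[
c\phi(\hat b)-\epsilon\le p\le C\phi(\hat b)+\epsilon.
\]
It remains to show that the other times contribute finitely to both integrals. At those times, \eqref{pup} with $z=1/2$ shows that both $p-\epsilon$ and $\phi(\hat b)$ are at most
\[
Ce^{-\hat b/3}\le C(N+2)^{-2}\,\hat be^{-\hat b/6}.
\]
Fix $N$ and put $m=\mu[\N\setminus[N]]$. On the part of $[t_N,t_{N+1})$ where $t\le1/M_{N+1}$, we have $e^{-2}tm\le\hat b\le tm$. The integral of $\hat be^{-\hat b/6}\,dt/t$ over that part is thus at most $6e^2$. The rest of the interval has $dt/t$-measure at most $\log(4\log(N+2))$, and $\hat be^{-\hat b/6}\le3$. After multiplication by $(N+2)^{-2}$, these bounds are summable in $N$.
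\end{proof}

\begin{example}\label{exlower}
Let $\mu_{ij}\propto q_iq_j$, with $q_i$ decreasing and $\sum_iq_i=1$. The following hold almost surely. If $q_i\propto i^{-\gamma}$ with $1<\gamma<2$, then $K_n\to\infty$. If $\gamma=2$, then $K_n$ takes every positive integer value infinitely often. If $q_i\sim a\,i^{-2}\log\log i$, then $G_n$ is connected infinitely often for $0<a<8/\pi$, while $K_n\to\infty$ for $a>8/\pi$.
\end{example}
\begin{proof}
In each case $\pi_i\le C\sum_j\min(q_i,q_j)$ decays polynomially. Scaling $\mu$ only rescales time, so take $\mu_{ij}=q_iq_j$. Then $M_{\{i,j\}}\sim q_i+q_j$ as $i,j\to\infty$, and regular variation gives $b(t)\sim\frac t2(\sum_iq_ie^{-tq_i})^2$. For $q_i\propto i^{-\gamma}$ this is of order $t^{2/\gamma-1}$. In the last case, use $\int_0^\infty\ell x^{-2}e^{-t\ell/x^2}dx=\frac12\sqrt{\pi\ell/t}$ with $\ell\sim a\log\log t$ to get $b(t)\sim\frac{\pi a}8\log\log t$. Now apply Theorem \ref{integral}. For $\gamma=2$, also use Example \ref{exupper} and the fact that $K_n$ changes by at most one at each step.
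\end{proof}

\begin{remark}
The hypothesis on $\pi_i$ cannot simply be dropped. For $i\ge1$, give $\{2i,2i+1\}$ weight $2^{-i}$ and $\{1,2i\}$ weight $4^{-i}$, and normalize. Then $b$ is bounded. However, outside an event whose probability is summable in $m$, all pairs $\{2i,2i+1\}$ with $0.6m\le i\le0.9m$ are components throughout $2^m\le t\le2^{m+1}$. So $K_n\to\infty$. We do not claim that the exponent $3$ is optimal.
\end{remark}

\section{Completeness}\label{completeness}

Call $G_n$ \textbf{complete} if every two of its vertices are adjacent. With infinite support this cannot hold eventually forever, but it can recur. For a finite vertex set $S$, put $R_S:=1-\mu[S]$.

\begin{theorem}\label{complete}
Let $\mu$ have infinite support. If
\[
\sum_{S\subset\N:\ 2\le|S|<\infty}\ \int_0^\infty R_Se^{-tR_S}\prod_{\{i,j\}\subset S,\ i\neq j}(1-e^{-t\mu_{ij}})\,dt=\infty,
\]
then almost surely $G_n$ is complete infinitely often. Otherwise it is almost surely complete only finitely often.
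\end{theorem}
\begin{proof}
The term of $S$ is the probability that all pairs inside $S$ arrive before any other edge, that is, that the graph is at some time complete with vertex set $S$. For $n\ge3$, let $A_n$ be the event that $G_{n-1}$ is complete and $e_n$ brings a new vertex. Every set $S$ that is visited is left exactly once. So $\sum_nP(A_n)$ differs from the series by at most $1$, and completeness recurs exactly when infinitely many $A_n$ occur.

On $A_n$, every vertex of $G_{n-1}$ has degree at least two, counted with multiplicity. Hence $e_n$ is the only edge of $G_n$ with an endpoint of degree one, and Corollary \ref{marginal}(b) applies with $D=1$.
\end{proof}

\begin{example}
Let $\mu_{ij}\propto(\max(i,j)!)^{-\gamma}$ with $\gamma>0$. Then $G_n$ is almost surely complete infinitely often if and only if $\gamma\ge1$. By comparison, eventual forever essential completeness requires $\gamma>2$ \cite{E}.
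\end{example}
\begin{proof}
Rescale time so that edges with larger endpoint $n$ have rate $q_n=(n!)^{-\gamma}$. Let $\gamma\ge1$. The edges not inside $[n]$ have total rate at most $q_n\sum_{m>n}(m-1)n!/m!=q_n$. At time $(\log n)/q_n$, the graph is therefore complete on $[n]$ with probability at least $n^{-1}(1-1/n)^{n-1}(1-n^{2-n})$. So the series diverges.

Let $\gamma<1$ and fix an integer $d>3/\gamma$. The probability that an edge with larger endpoint $n$ arrives while some vertex of $[n-d]$ is missing is at most $n^2q_n/q_{n-d}$, which is summable. So for large $n$, a complete state with largest vertex $n$ requires the $n-d$ edges from $n$ to $[n-d]$ to precede all edges with larger endpoint $n+1$. This has probability $\prod_{k=1}^{n-d}k/(k+\rho_n)$, where $\rho_n=n/(n+1)^\gamma$. It is $O(\rho_n^{-l})$ for every fixed $l$, and hence summable.
\end{proof}

\end{document}
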